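# When Local Clustering Decisions Are Globally Near-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract:** A distributed clustering algorithm lets each prototype split or disappear according to the statistics of its own cell. This paper bounds how far from the global optimum such an algorithm can stop, assuming that the statistics are known exactly. First, the *roundness* of Hulth and Grenholm is shown to certify near-optimality for every distribution with finite variance in dimension $d\ge3$. The prototypes must be at the means of their cells, the cells must carry comparable error, and their roundness must exceed an explicit threshold, which is sharp. Second, a rule that weighs the gain of a split against the loss of a removal is analysed. Let $\gamma$ be the ratio of its two thresholds. For every density on a cube, its stable states are asymptotically within a factor $8\gamma$ of the optimum as the number $n$ of prototypes grows. For fixed $\gamma$ and a fixed number $K<n$ of log-concave clusters, the worst factor is bounded if $K=1$ and has order exactly $\min(d,\log n/\log\log n)$ if $K\ge2$.

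## 1 Introduction

Consider a robot that summarises its sensor readings by a set of prototypes. Each prototype sees only the examples closest to it, and decides from these whether it should be divided or removed. At some point no prototype asks for a change. Could a designer who sees all the data do much better with the same number of prototypes?

The question comes from the *Distributed Clustering Algorithm* (DCA) of Hulth and Grenholm, 1998. The DCA divides a cell when its *roundness* is low. Roundness is a ratio of two moments of the distance between examples, with exponents $2-d$ and $2$. Its authors showed that balls maximise it, and that high roundness limits the first-order gain from one split. They regarded the lack of a global guarantee as a drawback of making decisions locally.

Two global guarantees are proved here, both for exact cell statistics.

The first concerns roundness itself, and needs only finite variance and $d\ge3$. Suppose that the prototypes are at the means of their cells, and that no cell carries much more than its share of the error. If every cell is rounder than any distribution in a hyperplane, by a fixed margin, then the error is within a bounded factor of the optimum. Without the margin the factor can be arbitrarily large. Less round cells also suffice, provided that no two prototypes nearly coincide.

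The second concerns a variant that always stops. It splits when the gain inside the cell is large, and removes when the loss is small. It never measures shape, but where the density is constant it produces round cells, with a bound independent of the dimension. This leads to an asymptotic guarantee for all densities on a cube. For mixtures of log-concave clusters a guarantee holds as soon as there are more prototypes than clusters, however much the clusters overlap.

Section 2 gives the rules and the results, and section 3 shows their limits. The theorems are stated in full and proved in the appendices.

## 2 The Algorithm

### 2.1 Local Statistics

Examples are drawn from a probability measure $\mu$ on $\mathbb R^d$ with finite second moment. A *state* is a set of distinct prototypes $p_1,\dots,p_n$. The cell $V_i$ consists of the points closest to $p_i$. Ties go to the lowest index, so the cells are convex and disjoint. Put

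$$w_i=\mu(V_i),\qquad D_i=\int_{V_i}|x-p_i|^2\,d\mu,\qquad D=\sum_iD_i .$$

The least distortion $D$ obtainable with $n$ prototypes is $\mathrm{OPT}_n$. When $w_i>0$, the distribution conditioned on $V_i$ is $\mu_i$, and $r_i^2=D_i/w_i$. A state is *centred* if every $w_i$ is positive and every $p_i$ is the mean of $\mu_i$.

The unit ball has volume $\omega_d$. The letters $c$ and $C$ denote positive constants, universal unless otherwise stated.

### 2.2 Splitting by Roundness

Let $d\ge3$, and let $x,y$ be independent samples from $\mu_i$. The roundness used in the DCA, divided by its value for a ball, is

$$\rho_i=\frac{\left(E|x-y|^{2-d}\right)^{-1/(d-2)}}{\left(E|x-y|^2\right)^{1/2}}\left(\frac{2d}{d+2}\right)^{\frac12+\frac1{d-2}}. \tag{1}$$

It is zero if $E|x-y|^{2-d}$ is infinite. With exact statistics and threshold $\rho$, the DCA can rest only in a centred state where all $\rho_i\ge\rho$.

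Suppose that such a state also satisfies $D_i\le\gamma D/n$ and $|p_i-p_j|\ge2\varepsilon r_i$ for $j\ne i$, where $0<\varepsilon\le1$. Theorem 1 gives

$$D\le\frac1{\rho^2}\left(\frac{d\gamma}{\varepsilon\rho}\right)^{C/d}\mathrm{OPT}_n. \tag{2}$$

In high dimensions the factor tends to $\rho^{-2}$, even if $\gamma$ and $1/\varepsilon$ grow subexponentially.

Theorem 2 shows that the spacing condition holds automatically when $\rho$ exceeds

$$\rho_{\rm flat}(d)=\sqrt{\frac d{d-1}}\left(\frac{\Gamma(\frac{d-1}2)}{\sqrt\pi\,\Gamma(\frac d2)}\right)^{1/(d-2)}. \tag{3}$$

For example, $\rho_{\rm flat}(3)\approx0.78$ and $\rho_{\rm flat}(16)\approx0.92$.

### 2.3 Splitting by Gain and Removing by Loss

The second rule works in every dimension. The *gain* of a cell is what two prototypes could save inside it:

$$G_i=D_i-\inf_{a,b}\int_{V_i}\min(|x-a|^2,|x-b|^2)\,d\mu .$$

The *loss*, which is the utility of Fritzke, 1997, is the cost of handing its examples to the next closest prototype:

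$$U_i=\int_{V_i}g_i\,d\mu,\qquad g_i(x)=\min_{j\ne i}|x-p_j|^2-|x-p_i|^2 .$$

Note that $g_i$ is a minimum of affine functions, and hence concave. A lone prototype has infinite loss.

Given $\tau>0$ and $\gamma\ge1$, the following steps are applied to one prototype at a time.

1. If $G_i>\gamma\tau$, replace $p_i$ by two prototypes that save more than $\gamma\tau$ on $V_i$.
2. If $U_i<\tau$, remove $p_i$.

Prototypes may be moved to the means of their cells in between. If $\gamma>1$, each step lowers $D+\frac12(\gamma+1)\tau n$ by at least $\frac12(\gamma-1)\tau$, so only finitely many steps occur.

A state is called *$\gamma$-stable* if, for some $\tau>0$,

$$G_i\le\gamma\tau\quad\text{and}\quad U_i\ge\tau\qquad\text{for all }i. \tag{4}$$

Theorem 3 shows that a bounded cell with constant density has $\rho_i^2\ge U_i/(8G_i)$ when $d\ge3$. Theorems 4 and 5 give the following bounds for all $\gamma$-stable states.

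| Data | Number of prototypes | Bound on $D/\mathrm{OPT}_n$ |
|---|---|---|
| Any fixed density on a cube containing the prototypes | $n\to\infty$ | $8\gamma+o(1)$ |
| One log-concave cluster | $n\ge2$ | $C\gamma^2$ |
| $K\ge2$ log-concave clusters | $n>K$ | $C\gamma^2K^6\min\left(d,\frac{\log n}{\log\log n}\right)$ |

## 3 Examples

### 3.1 Stacked Discs

Let $\sigma$ be the projection of the uniform distribution on the unit ball onto a hyperplane. Its roundness (1) is $\rho_{\rm flat}$ (see appendix B). Stack $n$ equally weighted parallel copies of $\sigma$ at spacing $\delta$, with a prototype at the centre of each.

This state is centred, all $D_i$ are equal, and $D=(d-1)/(d+2)$. As $\delta\to0$, the optimum tends to that of $n$ prototypes for the single disc $\sigma$. This in turn tends to zero as $n\to\infty$. The threshold (3) therefore cannot be lowered.

### 3.2 Stretched Cells

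The factor $\rho^{-2}$ in (2) is also sharp as $d\to\infty$. By Rogers, 1959, there are lattice coverings of $\mathbb R^m$ by equal balls with density $e^{o(m)}$. Take one in $\mathbb R^{d-1}$ with radius 1. Its cell is symmetric and fills a fraction $e^{-o(d)}$ of the unit ball. It thus has mean squared radius $1-o(1)$ and inradius $e^{-o(d)}$.

Fix $\rho<1$ and add an orthogonal generator of length $b$, where $1+b^2/12=\rho^{-2}$. Let $\mu$ be uniform on a large block of $n$ of the resulting cells, with prototypes at the lattice points. Then $D\to\rho^{-2}$. Each cell has the volume of a ball of radius $1+o(1)$, so $\rho_i\ge\rho-o(1)$ by Theorem 3.

Now take a Rogers lattice in $\mathbb R^d$ with twice this cell volume. It covers a sufficiently large block with at most $n$ balls of radius $1+o(1)$. Hence $\mathrm{OPT}_n\le1+o(1)$.

### 3.3 Corners

For numerical reasons, Hulth and Grenholm suggest replacing the exponent $2-d$ by 1. In high dimensions this destroys the guarantee.

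Divide $[0,M]^d$ into $n=M^d$ equally weighted unit cubes, with prototypes at their centres. Spread the mass of each cube evenly over its corners, moved slightly towards the centre. As the displacement vanishes, $D\to d/4$, while the distortion of the $n$ points $\{0,\dots,M-1\}^d$ tends to $d/(2M)$. The ratio is unbounded.

Yet for large $d$ the modified measure rates these cells as rounder than a ball. It equals $E\sqrt W$, where $W=|x-y|^2/E|x-y|^2$. Up to $O(d^{-3})$, the second, third and fourth central moments of $W$ are $1/d,\ 0,\ 3/d^2$ for the corners and $1/d+2/d^2,\ 0,\ 3/d^2$ for the ball. In both cases $E|W-1|^5=O(d^{-5/2})$. By Taylor's formula the corners win by $1/(4d^2)+O(d^{-5/2})$.

### 3.4 A Needle in a Cube

The last example shows that the dependence on $d$ and $n$ for mixtures is sharp, already for $K=2$. Given $n\ge3$, take the largest $m\le d$ with $\lceil\sqrt m\rceil^m\le n/2$. Then $m\ge c\min(d,\log n/\log\log n)$.

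Give weight $n^{-2}$ to the uniform distribution on $[0,1]^m$. Give the remaining weight to the uniform distribution on the central axis parallel to the first coordinate. Put the prototypes at the midpoints of $n$ equal pieces of the axis.

The state is centred, and each cell has second moment $1/(12n^3)$ in every direction of $\mathbb R^m$. The gain of a centred cell is at most its largest directional second moment, so $G_i\le1/(12n^3)$. Direct integration gives $U_i\ge1/(2n^3)$. The state is therefore 1-stable, with $D=m/(12n^2)$.

Using $\lfloor n/2\rfloor$ points on the axis and a grid with $\lceil\sqrt m\rceil$ points per side in the cube gives $\mathrm{OPT}_n\le10/(12n^2)$. Thus $D/\mathrm{OPT}_n\ge m/10$.

## 4 Comparison with Other Algorithms

**Split and merge methods** go back to ISODATA (Ball and Hall, 1965). Removal by utility is used in LBG-U and breathing $k$-means (Fritzke, 1997; 2020), whose solution quality is supported by experiments. The closest guarantee appears to be that of Hong et al., 2022. They prove that splitting and merging recovers equal uniform balls whose centres are at least 30 radii apart. Theorems 4 and 5 give approximation instead of recovery, and need no separation.

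**Swap search** achieves a factor $9+\epsilon$ on arbitrary finite data (Kanungo et al., 2004), and dual fitting achieves $3+\ln2+\epsilon$ (Anand et al., 2026). These worst-case bounds are not improved here. Both methods evaluate a new prototype on the whole data set, whereas $G_i$ uses one cell. Section 3.4 shows that this restriction has a real cost.

**Optimality certificates** for $k$-means have been obtained from semidefinite programs (Iguchi et al., 2015; Mixon and Villar, 2017). They couple examples from different cells. The certificate in Theorem 2 needs only $D_i$ and $\rho_i$ from each cell of a centred state.

**Optimal quantizers** have been studied by comparing the effects of inserting and deleting a point (Gruber, 2004; Graf et al., 2012). That idea is used below as well. Those works concern global minimisers under regularity assumptions, and their constants depend on the dimension and the distribution.

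Several tools in the proofs are borrowed. Appendix A uses the farthest-point ordering of Gonzalez, 1985. In appendix D, conditioning on a noisy observation to gain curvature is the idea of stochastic localisation (Eldan, 2013). Combining Shannon's lower bound with entropy bounds for log-concave data follows Marsiglietti and Kostina, 2018.

## 5 Discussion

The state reached by a distributed algorithm depends on its history. The bounds above do not, since they hold for every state that passes the tests. If the distribution changes and the algorithm settles again, they apply to the new distribution.

Three limitations should be noted. First, the results concern exact statistics. Sampling error is not analysed, and (1) is hard to estimate in high dimensions. Second, it is not claimed that splitting by roundness always stops. It cannot stop on data with atoms, for example, and it does not by itself balance the $D_i$. Third, the constant 8 and the powers of $\gamma$ and $K$ are not claimed to be optimal.

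## A The Roundness Certificate

Write $\mathcal E(\nu)=\iint|x-y|^{2-d}\,d\nu\,d\nu$. If $u$ is Lipschitz with compact support, then

$$\left(\int u\,d\nu\right)^2\le\frac{\mathcal E(\nu)}{d(d-2)\omega_d}\int|\nabla u|^2\,dx. \tag{5}$$

This classical inequality follows from $-\Delta|x|^{2-d}=d(d-2)\omega_d\delta_0$ and Cauchy–Schwarz. It explains the role of the exponent $2-d$. In a centred cell $E|x-y|^2=2r_i^2$, so (1) gives

$$\mathcal E(\mu_i)=2\left(\tfrac d{d+2}\right)^{d/2}(\rho_ir_i)^{2-d}\le(\rho_ir_i)^{2-d}. \tag{6}$$

**Theorem 1** *Let $d\ge3$ and $\rho,\varepsilon,\beta\in(0,1]$. Suppose that a centred state has $\rho_i\ge\rho$ for all $i$, and $|p_i-p_j|\ge2\varepsilon r_i$ for all $j\ne i$. Let the weights $0\le\alpha_i\le\gamma/n$ sum to 1. For $N\ge n$ put*

$$\Lambda=\frac{C_0\,d\gamma N}{\beta^3\varepsilon^2\rho\,n},\qquad t=(\Lambda\log\Lambda)^{-1/(d-2)},$$

*where $C_0$ is a sufficiently large universal constant. Then every set $Q$ of at most $N$ points satisfies*

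$$\sum_i\alpha_i\,\mu_i\{x:\operatorname{dist}(x,Q)\le t\rho r_i\}\le\beta. \tag{7}$$

*In particular, (2) holds if all $D_i\le\gamma D/n$.*

If the selection rates satisfy $w_i\le\gamma/n$, one may instead take $\alpha_i=w_i$. Then (7) bounds the fraction of examples that any rival can represent substantially better than the radius of their cell.

**Proof 1** Put $L=\sqrt{2/\beta}$ and

$$A_i=\{x\in V_i:\ |x-p_i|\le Lr_i,\ \operatorname{dist}(x,Q)\le t\rho r_i\}.$$

By Chebyshev's inequality it suffices to show that $\sum\alpha_i\mu_i(A_i)\le\beta/2$.

*From mass to volume.* Let $\eta=t\rho/(dL)\le1/d$ and $h_i=\eta\varepsilon r_i$. Define $T_ix=(1-\eta)x+\eta p_i$, and let $W_i$ be the open $h_i$-neighbourhood of $T_iA_i$. The cell is convex and contains the open ball $B(p_i,\varepsilon r_i)$, so $W_i\subset V_i$. The sets $W_i$ are therefore disjoint.

By (6), the image of $\mu_i$ under $T_i$ has energy $(1-\eta)^{2-d}\mathcal E(\mu_i)\le e(\rho r_i)^{2-d}$. Apply (5) to this image, with $u=(1-\operatorname{dist}(\cdot,T_iA_i)/h_i)_+$. The result is

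$$\mu_i(A_i)^2\le\frac{e(\rho r_i)^{2-d}|W_i|}{d(d-2)\omega_dh_i^2}\le\frac{3eL^2t^{d-2}}{\varepsilon^2}\cdot\frac{|W_i|}{\omega_d(t\rho r_i)^d}. \tag{8}$$

*Adding the volumes.* The radii may differ greatly, so the cells are grouped by size. For integer $j$ put $s_j=(1+1/d)^j$. Class $j$ consists of the $n_j$ cells with $s_{j-1}<t\rho r_i\le s_j$.

Order $Q$ by repeatedly choosing the point farthest from those already chosen. Let $\ell_q$ be that distance when $q$ is chosen, with $\ell_q=\infty$ for the first point. The points with $\ell_q>s$ are more than $s$ apart, and every point of $Q$ is within $s$ of one of them.

Put $R_j=3Ls_j/(t\rho)$. Let $Q_j$ consist of the points with $\ell_q>s_j/d$ that lie within $R_j$ of a prototype of class $j$.

Let $i$ be in class $j$. Every point of $A_i$ is within $(1+1/d)s_j$ of $Q_j$. Every point of $W_i$ is within $\eta Lr_i+h_i\le2s_j/d$ of $A_i$. Disjointness now gives

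$$\sum_{i\text{ in class }j}\frac{|W_i|}{\omega_d(t\rho r_i)^d}\le\left(1+\tfrac3d\right)^d\left(1+\tfrac1d\right)^d\#Q_j\le e^4\,\#Q_j .$$

At most $n_j$ points of $Q_j$ have $\ell_q>2R_j$, since no two of them are within $R_j$ of the same prototype. A given $q$ satisfies $s_j/d<\ell_q\le2R_j$ for at most $1+2d\log(6dL/(t\rho))$ values of $j$. Also $6dL/\rho\le\Lambda$ and $1/t\le\Lambda^2$. Hence $\sum_j\#Q_j\le CNd\log\Lambda$.

*Conclusion.* By Cauchy–Schwarz and (8),

$$\Big(\sum_i\alpha_i\mu_i(A_i)\Big)^2\le\frac\gamma n\sum_i\mu_i(A_i)^2\le\frac{C\gamma Nd}{n\beta\varepsilon^2\Lambda}\le\frac{\beta^2}4$$

when $C_0$ is large. This proves (7).

With $\alpha_i=D_i/D$, (7) shows that the distortion of $Q$ is at least $(1-\beta)t^2\rho^2D$. Taking $N=n$ and $\beta=1/d$ gives (2). □

## B The Roundness Threshold

**Theorem 2** *Let $d\ge3$ and $\rho_{\rm flat}<\rho\le1$. A centred state with all $\rho_i\ge\rho$ satisfies the spacing condition of Theorem 1 with $\varepsilon=(\rho-\rho_{\rm flat})/(4d^2)$. If also all $D_i\le\gamma D/n$, then*

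$$D\le\frac1{\rho^2}\left(\frac{d\gamma}{\rho-\rho_{\rm flat}}\right)^{C/d}\mathrm{OPT}_n .$$

*For $\rho\le\rho_{\rm flat}$ the ratio $D/\mathrm{OPT}_n$ is unbounded over such states, even with $d$ fixed and $\gamma=1$.*

**Proof 2** Write $x=(x',z)\in\mathbb R^{d-1}\times\mathbb R$. Dirichlet's formula (see Di Fratta, 2016) states that, for $y$ uniform on an ellipsoid with semi-axes $b_l$,

$$E|x-y|^{2-d}=\frac{d(d-2)}4\int_0^\infty\Big(1-\sum_l\frac{x_l^2}{b_l^2+s}\Big)_+\prod_l(b_l^2+s)^{-1/2}\,ds .$$

Take semi-axes $(1,\dots,1,b)$ and let $b\to0$. By dominated convergence, the flat distribution $\sigma$ of section 3.1 has the potential

$$\Phi(x)=\frac{d(d-2)}4\int_0^\infty\Big(1-\frac{|x'|^2}{1+s}-\frac{z^2}s\Big)_+\frac{ds}{\sqrt s\,(1+s)^{(d-1)/2}} .$$

On the support of $\sigma$ this equals $A-B|x'|^2$. The beta integrals give

$$A=\frac{d\sqrt\pi\,\Gamma(\frac d2)}{2\,\Gamma(\frac{d-1}2)},\qquad B=\frac{d-2}{d-1}A .$$

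The second moment of $\sigma$ is $r^2=(d-1)/(d+2)$. Hence $\mathcal E(\sigma)=A-Br^2=4A/(d+2)\ge1$. Substitution in (1) gives the value (3), and section 3.1 proves the last claim of the theorem.

For $a\le1$ we have $(a-z^2/s)_+\ge a-\min(1,z^2/s)$. Since $\int_0^\infty\min(1,z^2/s)s^{-1/2}\,ds=4|z|$, it follows that

$$\Phi(x)\ge A-B|x|^2-d^2|z|\qquad\text{for all }x.$$

Now fix $j\ne i$. Translate, rotate and scale so that $p_i=0$, $r_i=r$ and $p_j=(0,2\delta)$ with $\delta>0$. Under $\mu_i$ we have $z\le\delta$ and $Ez=0$, so $E|z|\le2\delta$. The Newtonian kernel is positive definite (Lieb and Loss, 2001), and therefore

$$\mathcal E(\mu_i)\ge2\int\Phi\,d\mu_i-\mathcal E(\sigma)\ge\mathcal E(\sigma)-4d^2\delta .$$

On the other hand, $\mathcal E(\mu_i)\le(\rho_{\rm flat}/\rho)^{d-2}\mathcal E(\sigma)$. Thus $4d^2\delta\ge1-\rho_{\rm flat}/\rho\ge\rho-\rho_{\rm flat}$. Since $r\le1$, this is the spacing condition. The bound on $D$ follows from (2). □

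## C Stable Cells Are Round

Put $\kappa=d(d+1)/(d+2)$ and $b_d=\frac d{d+2}\omega_d^{-2/d}$. A ball of volume $v$ and density $a$ has distortion $ab_dv^{1+2/d}$ about its centre.

**Theorem 3** *Suppose that $V_i$ is bounded and that $\mu$ has constant density $a>0$ on it. With $D_i^\circ=ab_d|V_i|^{1+2/d}$,*

$$\tfrac14\kappa U_i\le D_i^\circ\le D_i\le2\kappa G_i. \tag{9}$$

*If $d\ge3$, then also $\rho_i^2\ge D_i^\circ/D_i\ge U_i/(8G_i)$.*

**Proof 3** Take $a=1$ and $p_i=0$, and drop the index $i$.

Let $T$ be a concave function on a convex body, positive in its interior. Let $S(t)$ be the fraction of the volume where $T>t$. By the Brunn–Minkowski inequality, $S^{1/d}$ is concave on its support. This implies, for the uniform distribution on the body,

$$|S'(0)|\,ET\le\frac d{d+1},\qquad ET^2\le\frac{2(d+1)}{d+2}(ET)^2. \tag{10}$$

For the first inequality, integrate $S(t)\le(1-|S'(0)|t/d)_+^d$. For the second, choose $S_0(t)=(1-t/b)_+^d$ with the same integral as $S$. By concavity, $S-S_0$ is first nonnegative and then nonpositive. Hence $\int2tS\le\int2tS_0$, which is the claim.

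*The gain.* Choose a unit vector $\xi$ with $\int_V(\xi\cdot x)^2\ge D/d$. Let $v_\pm$ be the volumes of the two parts $\{\pm\xi\cdot x>0\}$ of $V$, and let $m_\pm$ be the means of $|\xi\cdot x|$ on them. Prototypes at $\pm m_\pm\xi$ save at least $v_+m_+^2+v_-m_-^2$. By (10) this is at least $\frac{d+2}{2(d+1)}\cdot\frac Dd$, so $D\le2\kappa G$.

*The loss.* Let the facets of $V$ have areas $A_j$, unit normals $u_j$ and distances $h_j$ from the origin. The neighbour across facet $j$ is $2h_ju_j$, so $g(x)\le4h_j(h_j-u_j\cdot x)$. In passing from $V$ to $\{g>t\}$, facet $j$ is therefore moved inwards by $t/(4h_j)$. For $T=g$ this gives $|V|\,|S'(0)|\ge\sum_jA_j/(4h_j)$.

Let $R$ be the radius of a ball with volume $|V|$. We have $\sum A_jh_j=d|V|$, and the isoperimetric inequality gives $\sum A_j\ge d|V|/R$. By Cauchy–Schwarz,

$$\sum_j\frac{A_j}{h_j}\ge\frac{(\sum A_j)^2}{\sum A_jh_j}\ge\frac{d|V|}{R^2}.$$

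Now (10) gives $U\le4|V|R^2/(d+1)$. Since $D^\circ=d|V|R^2/(d+2)$, this is the first inequality in (9).

Finally, among sets of a given volume, the ball minimises the second moment and maximises the energy $\mathcal E$. The latter is Riesz's rearrangement inequality (Lieb and Loss, 2001). Hence $D^\circ\le D$ and $\rho^2\ge D^\circ/D$. □

**Theorem 4** *Let $\mu$ be a probability measure on $[0,1]^d$ whose absolutely continuous part is nonzero, and fix $\gamma\ge1$. Along any sequence of $\gamma$-stable states with prototypes in $[0,1]^d$ and $n\to\infty$,*

$$\limsup D/\mathrm{OPT}_n\le8\gamma .$$

**Proof 4** Let $f$ be the density of the absolutely continuous part. Put $q=d/(d+2)$ and $J=\int f^q>0$. Zador's theorem with the ball lower bound (Graf and Luschgy, 2000, sections 6 and 8) states that

$$\lim n^{2/d}\,\mathrm{OPT}_n\ge b_dJ^{1/q}. \tag{11}$$

We show that Theorem 3 nearly applies to most cells, and that the other cells are negligible. In this proof $c$ and $C$ may depend on $d$ and $\gamma$. Take $\tau$ from (4) and put $h=\tau^{1/(d+2)}$. Note that $\tau\le U_i\le d$.

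*Close prototypes.* Consider keeping $p_i$ and adding a point at distance $r/\sqrt d$ in one of the $2d$ coordinate directions. Every $x$ with $|x-p_i|\ge r$ saves at least $r^2/d$ under one of these choices. Hence

$$\mu\{x\in V_i:|x-p_i|\ge r\}\le2d^2\gamma\tau/r^2. \tag{12}$$

Integration gives $\int_{V_i}|x-p_i|\,d\mu\le C\sqrt{w_i\tau}$.

Let $s_i$ be the distance from $p_i$ to its nearest neighbour. Since $g_i\le s_i^2+2s_i|x-p_i|$, we get $\tau\le w_is_i^2+C\sqrt{w_is_i^2\tau}$, and so $w_is_i^2\ge c\tau$. At most $C\delta^2h^{-d}$ cells therefore have $s_i<\delta h$.

By packing, at most $Ch^{-d}$ cells have $s_i\ge h$. Thus $n\le Ch^{-d}$, and $h\to0$.

*Long cells.* Let $1\le L\le\sqrt d/h$ and $\delta\le1$. Suppose that $s_i\ge\delta h$ and $V_i\not\subset B(p_i,Lh)$. By convexity, $V_i\cap B(p_i,Lh)$ contains a cone of volume $cL\delta^{d-1}h^d$. These cones are disjoint and lie in a fixed bounded set. Taking $\delta=L^{-1/(d+1)}$ and adding the cells with $s_i<\delta h$, we obtain

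$$\#\{i:V_i\not\subset B(p_i,Lh)\}\le CL^{-2/(d+1)}h^{-d}.$$

Together with (12), this shows that any family of at most $\beta h^{-d}$ cells has total distortion at most $h^2\phi(\beta)$, where

$$\phi(\beta)=\int_0^\infty2L\min\left(1,\ C\beta L^{-2},\ CL^{-2-2/(d+1)}\right)dL .$$

By dominated convergence, $\phi(\beta)\to0$ as $\beta\to0$.

*Nearly constant density.* Fix $0<\beta<1/16$. Choose $\delta$ and $L$ so that, for small $h$, all but $\beta h^{-d}/2$ cells satisfy $s_i\ge\delta h$ and $V_i\subset B(p_i,Lh)$. Put $\eta=\beta/L^2$.

By regularity of measures, there are a compact Lebesgue null set $Z$ and a continuous $\varphi\ge0$ of compact support such that

$$|\mu-\varphi\,dx|(\mathbb R^d\setminus Z)\le\beta\eta/4,\qquad\int\varphi^q\le J+\beta .$$

Only $o(h^{-d})$ of the retained cells meet $Z$, since each such cell contains a ball of radius $\delta h/2$ within distance $2Lh$ of $Z$. At most $\beta h^{-d}/4$ of the others have $|\mu-\varphi\,dx|(V_i)>\eta h^d$. Discard both kinds and call the remaining cells *good*. For small $h$, at most $\beta h^{-d}$ cells are not good.

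On a good cell put $a_i=\inf_{V_i}\varphi$. For small $h$, uniform continuity gives $|\mu-a_i\,dx|(V_i)\le2\eta h^d$. The two points in the definition of $G_i$ may be taken in the closed ball $B(p_i,Lh)$, and $s_i\le2Lh$. The integrands defining $D_i$, $U_i$ and $G_i$ are thus bounded by $8L^2h^2$ in absolute value. Replacing $\mu$ by $a_i\,dx$ changes each of these quantities by at most $16\beta\tau$.

The inequalities (9) hold trivially for zero density. They therefore give, for every good cell,

$$D_i\le(2\kappa\gamma+C\beta)\tau,\qquad\tfrac14\kappa(1-16\beta)\tau\le a_ib_d|V_i|^{1/q}.$$

Raise the second inequality to the power $q$ and sum over the good cells. We have $\tau^q=h^d$ and $\sum a_i^q|V_i|\le J+\beta$. Letting $n\to\infty$ and then $\beta\to0$ gives

$$\limsup nh^d\le(4b_d/\kappa)^qJ .$$

The first inequality gives $D\le(2\kappa\gamma+C\beta)nh^{d+2}+h^2\phi(\beta)$. Since $h^2\le Cn^{-2/d}$,

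$$\limsup n^{2/d}D\le2\kappa\gamma\,\limsup(nh^d)^{1/q}\le8\gamma\,b_dJ^{1/q}.$$

Comparison with (11) completes the proof. □

## D Log-Concave Clusters

A probability measure is *log-concave* if it has a log-concave density on some affine subspace. Gaussians and uniform distributions on convex bodies of any dimension are examples.

**Theorem 5** *Let $\mu$ be a mixture of $K$ log-concave probability measures on $\mathbb R^d$. Every $\gamma$-stable state with $n>K$ prototypes satisfies*

$$D\le C\gamma^2\,\mathrm{OPT}_n\quad(K=1),\qquad D\le C\gamma^2K^6\min\Big(d,\frac{\log n}{\log\log n}\Big)\mathrm{OPT}_n\quad(K\ge2).$$

Four known facts about a log-concave probability measure $\nu$ are needed.

* **(F1)** If $T$ is concave and almost surely positive, then $ET^m\le m!\,(ET)^m$. Indeed, $S(t)=\nu(T>t)$ is log-concave with $S(0)=1$. Hence $S(t_1+\dots+t_m)\le\prod S(t_j)$, and it remains to integrate.
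* **(F2)** A positive semidefinite quadratic form $q$ satisfies $Eq^2\le C(Eq)^2$ (Borell, 1974).
* **(F3)** If $\nu$ has a density and covariance $\Sigma$, its differential entropy is at least $\frac12\log\det(2\pi ec_0\Sigma)$, with $c_0>0$ universal. This is the slicing theorem of Klartag and Lehec, 2025.
* **(F4)** Let $\nu^y$ be the probability measure proportional to $e^{-|x-y|^2/(2s)}\nu$. For Lipschitz $v$ it satisfies the Bakry–Émery inequality $E[v^2\log(v^2/Ev^2)]\le2sE|\nabla v|^2$, with the gradient taken along the support (see Bobkov and Ledoux, 2000).

Marginals and normalised restrictions to convex sets are again log-concave.

In the following three lemmas, $\nu$ is log-concave with mean zero and covariance $\Sigma$. The positive eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$. For $\theta>0$ put

$$k_l=\frac{\lambda_l}{\lambda_l+\theta},\qquad k(\theta)=\sum_lk_l,\qquad H(\theta)=\frac12\sum_l\log\Big(1+\frac{\lambda_l}\theta\Big).$$

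The number $k(\theta)$ is the effective dimension at resolution $\theta$, and it decreases with $\theta$. The state is arbitrary, and $w_i$, $D_i$, $U_i$ and $\mathrm{OPT}_n$ are computed from $\nu$. The mean of cell $i$ is $m_i$, and

$$M_i=\int_{V_i}(x-p_i)(x-p_i)^T\,d\nu .$$

In operator norm, $w_i|m_i-p_i|^2\le\|M_i\|$.

**Lemma 1** *If $A\ge0$ and $\log n\le H(\theta)+Ak(\theta)$, then $\mathrm{OPT}_n\ge ce^{-2A}\theta k(\theta)$.*

**Proof** Take any $n$ prototypes, and let $e_l$ be their mean squared error along eigenvector $l$. For any set of these coordinates, the mutual information with the cell index is at most $\log n$. By (F3) and the Gaussian maximum entropy bound, it is at least the sum of $\frac12\log(c_0\lambda_l/e_l)$ over the set. Choose the set on which the terms are positive.

With $L_l=\log(1+\lambda_l/\theta)$ and $z_l=\log(c_0\theta k_l/e_l)$, this says $\sum(L_l+z_l)_+\le2\log n$. By the hypothesis,

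$$\sum_l\max(z_l,-L_l)\le2Ak(\theta).$$

For every real $z$,

$$\max(z,-L_l)\ge k_l\left(2A+1-3e^{2A-z}\right).$$

For $z\ge0$ this follows from $k_l\le1$ and $e^{2A-z}\ge1+2A-z$. For $z<0$ the right side is at most $-2k_le^{-z}$. Moreover, $\min(|z|,L_l)\le2k_le^{-z}$, because either $k_l\ge\frac12$ or $L_l=-\log(1-k_l)\le2k_l$.

Summing gives $3e^{2A}\sum k_le^{-z_l}\ge k(\theta)$. Since $e_l=c_0\theta k_le^{-z_l}$, the lemma follows. □

**Lemma 2** *If $\Theta>0$ and a family of cells has $\sum\|M_i\|\le\Theta$, then its total distortion is at most $\Theta(2k(\Theta)+1)$.*

**Proof** Let $W=\sum\int_{V_i}(x-m_i)(x-m_i)^Td\nu$, summed over the family. Then $W\preceq\Sigma$ and $W\preceq\Theta I$. Taking the trace in an eigenbasis of $\Sigma$ gives $\operatorname{tr}W\le\sum\min(\lambda_l,\Theta)\le2\Theta k(\Theta)$. The rest of the distortion is $\sum w_i|m_i-p_i|^2\le\Theta$. □

The main step is that few cells can be both costly to remove and unprofitable to split.

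**Lemma 3** *Suppose that $N\ge2$ cells satisfy $U_i\ge u>0$ and $\|M_i\|\le\Gamma u$, where $\Gamma\ge1$. Put $\theta=Nu/\Gamma$. Then $k(\theta)\ge1/49$ and*

$$\log N\le H(\theta)+Ck(\theta).$$

**Proof** Only these $N$ cells are considered, and $k$ means $k(\theta)$.

*The means are spread out.* For $i\ne j$ put $\Delta=|m_i-m_j|$ and $a^2=u(1/w_i+1/w_j)$. We have $U_i/w_i\le|m_i-p_j|^2-|m_i-p_i|^2$. Adding the same inequality with $i$ and $j$ exchanged gives

$$a^2\le2(m_i-m_j)\cdot(p_i-p_j)\le2\Delta\left(\Delta+\sqrt{2\Gamma}\,a\right).$$

Hence $a^2\le12\Gamma\Delta^2$. Also $\Delta^2\le(1/w_i+1/w_j)(w_i|m_i|^2+w_j|m_j|^2)$. All cells but at most one therefore satisfy

$$w_i|m_i|^2\ge\frac u{24\Gamma}=\frac\theta{24N}. \tag{13}$$

Summation gives $\operatorname{tr}\Sigma\ge\theta/48$. Thus $k\ge\operatorname{tr}\Sigma/(\operatorname{tr}\Sigma+\theta)\ge1/49$.

*Regular cells.* Let $q(x)=x^T(\Sigma+\theta I)^{-1}x$. Then $Eq=k$, and $Eq^2\le Ck^2$ by (F2). Lemma 2 with $\Theta=\Gamma^2\theta$ gives $\sum D_i\le C\Gamma^2\theta k$.

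Discard the possible exception to (13). Also discard each cell for which $w_i$, $D_i$ or $\int_{V_i}q^2d\nu$ exceeds twelve times its average. At least $N/4$ *regular* cells remain, and they satisfy

$$w_i\le\frac{12}N,\qquad D_i\le C\Gamma uk,\qquad\int_{V_i}q^2\,d\nu\le\frac{Ck^2}N. \tag{14}$$

For integer $t\ge0$, class $t$ consists of the $N_t$ regular cells with $4^{-t-1}<Nw_i/12\le4^{-t}$.

*A cell can be recognised through noise.* Fix a cell of class $t$, and put $s=4^t\theta$ and $v=(g_i)_+$. Let $\tilde\nu$ be the probability measure proportional to $v^2\nu$.

The concave function $g_i$ is positive somewhere on the support of $\nu$, so $V_i$ and $\{g_i>0\}$ differ by a $\nu$-null set. Cauchy–Schwarz and (F1) give

$$\int v^2\,d\nu\ge U_i^2/w_i,\qquad\int v^4\,d\nu\le24\,U_i^4/w_i^3 .$$

If $p_j$ is second closest to $x\in V_i$, then $4|p_i-p_j|^2\le16|x-p_i|^2+8g_i(x)$. This bounds $|\nabla v|^2$ on $V_i$, and $v$ vanishes elsewhere. Using (14) and $sw_i\le12u/\Gamma$, we get

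$$\frac{s\int|\nabla v|^2d\nu}{\int v^2d\nu}\le\frac{sw_i(16D_i+8U_i)}{U_i^2}\le Ck,\qquad\int q\,d\tilde\nu\le\Big(\frac{24}{w_i}\int_{V_i}q^2d\nu\Big)^{1/2}\le C2^tk. \tag{15}$$

Let $Y=X+\sqrt sZ$, with $Z$ an independent standard Gaussian vector. When $X$ has law $\nu$, its conditional law given $Y=y$ is the measure $\nu^y$ of (F4). Put $\chi_i(y)=\nu^y(V_i)$. Since $v$ vanishes off $V_i$, Jensen's inequality and (F4) give

$$\log\frac1{\chi_i(y)}\int v^2\,d\nu^y\le2s\int|\nabla v|^2\,d\nu^y .$$

Average over the law of $Y$, divide by $\int v^2d\nu$ and use (15). This shows that

$$E\log\chi_i(X+\sqrt sZ)\ge-Ck\qquad\text{when }X\text{ has law }\tilde\nu. \tag{16}$$

*Counting one class.* Let $\psi$ be the centred Gaussian density with covariance $2^t\Sigma+sI$. The formula for the relative entropy of two Gaussians gives

$$\mathrm{KL}\big(\mathcal N(x,sI)\,\|\,\psi\big)\le H(2^t\theta)+2^{-t}q(x).$$

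By Jensen's inequality, for every $x$,

$$\log\int\chi_i\psi\ge E\log\chi_i(x+\sqrt sZ)-H(2^t\theta)-2^{-t}q(x).$$

Average over $\tilde\nu$. By (15) and (16), $\int\chi_i\psi\ge\exp(-H(2^t\theta)-Ck)$. All cells of class $t$ share the same $s$ and $\psi$, and $\sum\chi_i\le1$. Therefore

$$N_t\le\exp\left(H(2^t\theta)+Ck\right).$$

*Adding the classes.* Put $b=1+\lambda_1/\theta$, so that $|x|^2\le b\theta q(x)$. For a cell of class $t$, (13) and (14) give

$$\frac\theta{24N}\le b\theta\int_{V_i}q\,d\nu\le\frac{Cb\theta k2^{-t}}N .$$

Only classes with $2^t\le Cbk$ are thus occupied. The term of $H$ belonging to $\lambda_1$ shows that $e^{H(2^t\theta)-H(\theta)}\le b^{-1/2}+2^{-t/2}$. The sum of these bounds over the occupied classes is at most $Ck$. Hence $N/4\le Ck\,e^{H(\theta)+Ck}$, and the lemma follows because $k\ge1/49$. □

**Proof 5** Let $\nu$ be a component of $\mu$ with weight $\pi>0$. Fix a cell and a unit vector $\xi$, and put $T=\xi\cdot(x-p_i)$. After changing the sign of $\xi$ if necessary, $\{T>0\}$ carries at least half of $\int_{V_i}T^2d\nu$.

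Keep $p_i$ and add $p_i+m\xi$, where $m$ is the $\nu$-mean of $T$ on $V_i\cap\{T>0\}$. No example loses from this. By (F1), the component saves at least $\frac\pi4\xi^TM_i(\nu)\xi$. Stability therefore gives

$$\pi\|M_i(\nu)\|\le4\gamma\tau\qquad\text{for every component and every cell.} \tag{17}$$

When the lemmas are applied to a component, the origin is moved to its mean.

If $K=1$, use Lemma 3 with $N=n$, $u=\tau$ and $\Gamma=4\gamma$. Lemmas 2 and 1 then give $D\le C\Gamma^2\theta k(\theta)\le C\gamma^2\,\mathrm{OPT}_n$.

Now let $K\ge2$. In each cell some component contributes at least $\tau/K$ to $U_i$. One component $\nu$ does so in $N\ge n/K$ cells, and $N\ge2$ because $n>K$. Apply Lemma 3 to it with $u=\tau/(K\pi)$ and $\Gamma=4\gamma K$. Then $\pi\theta\ge n\tau/(4\gamma K^3)$.

Put $\theta'=\theta/(49K^2)$. With $k_l$ evaluated at $\theta$,

$$e^{2H(\theta')-2H(\theta)}=\prod_l\left(1+(49K^2-1)k_l\right)\ge1+(49K^2-1)k(\theta)\ge K^2 .$$

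Hence $\log n\le\log N+\log K\le H(\theta')+Ck(\theta')$. Lemma 1 gives

$$\mathrm{OPT}_n(\mu)\ge\pi\,\mathrm{OPT}_n(\nu)\ge c\pi\theta'\ge\frac{cn\tau}{\gamma K^5}. \tag{18}$$

It remains to bound the contribution to $D$ of an arbitrary component $\nu$, of weight $\pi$. Put $\Theta=4\gamma n\tau/\pi$, $k=k(\Theta)\le d$ and $\ell=\log n/\log\log n$. By (17) and Lemma 2, the contribution is at most $4\gamma n\tau(2k+1)$.

If $k\le4\ell$, then (18) bounds this by $C\gamma^2K^5\min(d,\ell)\,\mathrm{OPT}_n(\mu)$.

If $k>4\ell$, then $\min(d,\ell)=\ell$. Lemma 1 with $A=(\log n)/k$ gives $\mathrm{OPT}_n(\mu)\ge cn^{-2/k}\gamma n\tau k$. Since $n^{2/k}\le\sqrt{\log n}\le C\ell$, the contribution is at most $C\ell\,\mathrm{OPT}_n(\mu)$.

Summing over the $K$ components proves the theorem. □
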